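\documentclass[twoside,11pt]{article}

\usepackage{algorithmic}
\usepackage{algorithm}
\usepackage{amssymb,amsmath}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newenvironment{proof}{\par\noindent{\em Proof:}\ }{\hfill$\Box$\par\medskip}

\newcommand{\R}{\mathbb{R}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\av}{\mathbf{a}}
\newcommand{\cv}{\mathbf{c}}
\newcommand{\ev}{\mathbf{e}}
\newcommand{\fv}{\mathbf{f}}
\newcommand{\gv}{\mathbf{g}}
\newcommand{\nv}{\mathbf{n}}
\newcommand{\ov}{\mathbf{o}}
\newcommand{\pv}{\mathbf{p}}
\newcommand{\uv}{\mathbf{u}}
\newcommand{\wv}{\mathbf{w}}
\newcommand{\xv}{\mathbf{x}}
\newcommand{\yv}{\mathbf{y}}
\newcommand{\zv}{\mathbf{z}}

\begin{document}

\title{Deterministic Detection with Many Clusters:\\ A Margin Threshold at $\sqrt5/2$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Pelckmans' FADO algorithm describes normal behaviour by one ball of radius $\epsilon$. It raises a bounded number of false alarms if the normal transactions fit in a ball of radius $\epsilon-\mu$. This paper asks how large the margin $\mu$ must be for deterministic detection to remain affordable with $K$ clusters. If $\epsilon/(\epsilon-\mu)>\sqrt5/2$, a relative margin of about $10.6\%$, then $K^{O(1)}$ false alarms suffice in every dimension. This remains true if side-information restricts each transaction to at most three candidate clusters, and in that model the constant is sharp: below $\sqrt5/2$ the optimal number is $2^{\Theta(K)}$. Without side-information it is $K^{\Theta(K\epsilon/\mu)}$ for small margins. Randomised detectors have no such threshold.

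The exponential cost disappears, at every fixed margin, if the detector may use $(1+\beta)K$ balls for a fixed $\beta>0$. Both polynomial bounds rest on a geometric result. Every finite Euclidean set has a subset of $K^{O(1)}$ points with the following property. If $K$ unit balls cover the subset, then the whole set is covered by $K$ balls of radius $\sqrt5/2+\delta$, and also by $(1+\beta)K$ balls of radius $1+\delta$.
\end{abstract}

\section{Introduction}

A detector that works without a stochastic model has to be judged by its worst case. Pelckmans \cite{pelckmans} studies such a detector, FADO. It flags an observation at distance $\epsilon$ or more from a learned centre, and corrects the centre after each alarm. Any positive margin keeps the number of false alarms bounded. That paper mentions side-information and $K>1$ clusters as extensions, but does not analyse them. It turns out that the margin then takes on a second role: it decides whether the price of determinism is polynomial or exponential in $K$.

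We keep the nomenclature of \cite{pelckmans} where possible. A {\em transaction} is a pair $(\yv,J)$. Its {\em location} is $\yv\in\R^n$, and its {\em list} $J$ names the clusters to which it may belong. Lists come from a known family $\J$ of non-empty subsets of $[K]=\{1,\dots,K\}$, where $K\geq2$. Two families are of main interest.
\begin{itemize}
\item {\em No side-information:} $\J=\{[K]\}$.
\item {\em Short lists:} $\J$ consists of the sets of size at most three. For example, a payment involves a few accounts, and it is normal if it fits the profile of one of them.
\end{itemize}
A {\em rule} consists of $K$ centres $\wv_1,\dots,\wv_K$, where $\wv_j$ has label $j$. A rule {\em with $s$ spare balls} has up to $s$ further centres, each with a label in $[K]$. A rule {\em covers} $(\yv,J)$ {\em at radius $\rho$} if some centre with label in $J$ is within distance $\rho$ of $\yv$. Algorithm \ref{alg.protocol} gives the protocol. The detector has to respect the lists, so side-information need not make its task easier.

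\begin{algorithm}
\caption{Online detection with $K$ clusters}
\label{alg.protocol}
\begin{algorithmic}
\FOR {$t=1,2,\dots$}
\STATE(1) Choose a rule with $s$ spare balls, based on the past.
\STATE(2) Receive $(\yv_t,J_t)$.
\STATE(3) Raise an alarm if $\|\yv_t-\wv\|\geq\epsilon$ for every centre $\wv$ with label in $J_t$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

A stream is {\em realisable} if some rule $(\bar\wv_1,\dots,\bar\wv_K)$ covers all of it at radius $\epsilon-\mu$, where $0<\mu<\epsilon$. Every alarm on such a stream is false. Only the ratio
\[
\lambda=\frac{\epsilon}{\epsilon-\mu}>1
\]
matters, so we take $\epsilon-\mu=1$ and $\epsilon=\lambda$. Let $M$ be the least number such that, in every dimension $n$, some deterministic detector raises at most $M$ alarms on every realisable stream. We write $M_0$ for the case without side-information and $M_3$ for short lists. Unless stated otherwise, $s=0$. The results are as follows.
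\begin{itemize}
\item For fixed $\lambda>\sqrt5/2$, both $M_0$ and $M_3$ are polynomial in $K$ (Theorem \ref{thm.upper}).
\item For any fixed $\lambda>1$ and $\beta>0$, both are polynomial in $K$ if $s=\lfloor\beta K\rfloor$ (Theorem \ref{thm.spare}).
\item For fixed $1<\lambda<\sqrt5/2$, one has $M_3=2^{\Theta(K)}$ (Theorem \ref{thm.lower}).
\item For small margins, $M_0=K^{\Theta(K\epsilon/\mu)}$, and $K/\log K$ spare balls do not make it polynomial (Theorem \ref{thm.plain}).
\end{itemize}

Two lines of earlier work are closest. The first concerns online learning with a restricted class of predictors. Hanneke, Livni and Moran \cite{hlm}, extending \cite{bcgs}, characterise the optimal mistake bound up to a polynomial by the Littlestone dimension and the dual Helly number. Our passage between false alarms and geometry (Lemmas \ref{lem.pod}(ii) and \ref{lem.adv}) adapts their arguments. What is new here is the estimate of the Helly-type number for unions of Euclidean balls.

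The second line concerns small subsets that certify the optimal radius in $K$-center clustering, called witnesses in \cite{jks}. Gonzalez' traversal \cite{gonzalez} gives $K+1$ points and factor $2$, and \cite{filtser} gives faster constructions with larger constant factors. The branching method of B\u{a}doiu, Har-Peled and Indyk \cite{bhi}, with the core-sets of \cite{bc}, gives factor $1+\delta$ but visits $K^{O(K/\delta)}$ points. Core-sets of size polynomial in $K$ with factor $1+\delta$ are known for minor-free and planar metrics \cite{bp,kluk}. For Euclidean space of arbitrary dimension, we know of no published witness of polynomial size with a factor below $2$. Theorem \ref{thm.upper} gives any factor above $\sqrt5/2\approx1.118$. That extra clusters can help an incremental algorithm was shown, in a different model, in \cite{ad}.

Section 2 describes the detector and proves the upper bounds. Section 3 constructs the worst-case streams, and Section 4 concludes.

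\section{POD: a POoled Detector}

The analysis has three steps.
\begin{enumerate}
\item False alarms are bounded in terms of the size of a witness.
\item A witness is built from a nested sequence of sets of reference points.
\item A cover of the witness is turned into a cover of all transactions, either by moving its centres or by splitting a few of them.
\end{enumerate}

\subsection{Realisable case, any margin}

For a single cluster we use a variant of FADO with the Frank--Wolfe gain (see \cite{clarkson}), whose bound does not depend on the starting point. A {\em state} is a pair $(\wv,m)$, initially $(0,0)$. An {\em update} with $\yv$ increases $m$ by one and then moves $\wv$ to $\wv+\gamma_m(\yv-\wv)$, where $\gamma_m=2/(m+1)$. The following estimate is standard.

\begin{Lemma}\label{lem.one}
Let $\rho>1$ and $\bar m(\rho)=\lfloor4\rho^2/(\rho^2-1)\rfloor$. Suppose that the points used in the updates lie in a ball of radius $1$, and that each is at distance at least $\rho$ from the current $\wv$. Then there are fewer than $\bar m(\rho)$ updates.
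\end{Lemma}
\begin{proof}
Since $\gamma_1=1$, the centre after $m\geq1$ updates is a weighted mean of the points used. Their weighted variance $V_m$ satisfies $V_1=0$, $V_m\leq1$ and
$V_m\geq(1-\gamma_m)V_{m-1}+\gamma_m(1-\gamma_m)\rho^2$. Hence
\[
\rho^2-V_m\leq(1-\gamma_m)(\rho^2-V_{m-1})+\gamma_m^2\rho^2 .
\]
Induction gives $\rho^2-V_m\leq4\rho^2/(m+1)$, so $m+1\leq4\rho^2/(\rho^2-1)$.
\end{proof}

Fix $\rho>1$. A {\em candidate} is a $K$-tuple of states. It {\em rejects} $(\yv,J)$ if $\|\yv-\wv_j\|\geq\rho$ for all $j\in J$. It then has one {\em child} for each $j\in J$, obtained by updating state $j$ with $\yv$. Its {\em depth} is its total number of updates. Call it {\em faithful} if, for each $j$, state $j$ was only updated with points within distance $1$ of $\bar\wv_j$. On a realisable stream, a faithful candidate that rejects a transaction has a faithful child. By Lemma \ref{lem.one}, faithful candidates have depth less than $K\bar m(\rho)$.

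Let $Y$ be a finite set of transactions. A subset $Z\subseteq Y$ is a {\em $(\lambda',s)$-witness} if the following implication holds: if some rule covers $Z$ at radius $1$, then some rule with $s$ spare balls covers $Y$ at radius $\lambda'$.

\begin{algorithm}
\caption{POD$(\rho,N)$}
\label{alg.pod}
\begin{algorithmic}
\STATE Start a pool with the initial candidate. A candidate has weight $(2K)^{-\mathrm{depth}}$.
\FOR {$t=1,2,\dots$}
\STATE(1) Let $A$ be the set of all transactions that are rejected by less than a fraction $1/N$ of the weight of the pool.
\STATE(2) Choose a rule with $s$ spare balls that covers $A$ at a radius below $\lambda$.
\STATE(3) If $(\yv_t,J_t)$ raises an alarm, replace each candidate that rejects it by its children.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{Lemma}\label{lem.pod}
(i) If all lists have size at most $\ell$, where $\ell\geq2$, then $M\leq\ell^{4K\epsilon/\mu}$.

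(ii) Let $1\leq\lambda'<\lambda$ and $\rho=\sqrt{\lambda/\lambda'}$. If every finite set of transactions has a $(\lambda',s)$-witness of size at most $N$, then POD$(\rho,N)$ is well defined. It raises at most $2NK\bar m(\rho)\ln(2K)$ alarms on any realisable stream.
\end{Lemma}
\begin{proof}
(i) This is the branching of \cite{bhi}. Take $\rho=\lambda$. Use a candidate of least depth in the pool as the rule, and replace it by its children after an alarm. The pool always contains a faithful candidate. So each alarm removes a new node of depth less than $K\bar m(\lambda)$ from an $\ell$-ary tree. Finally, $\bar m(\lambda)\leq4\lambda/(\lambda-1)=4\epsilon/\mu$.

(ii) By the union bound, for any $N$ members of $A$ some candidate rejects none of them, and so covers them at radius $\rho$. After rescaling, the assumption shows that each finite subset of $A$ is covered at radius $\rho\lambda'<\lambda$ by a rule with $s$ spare balls. The locations in $A$ are bounded. Taking a fine finite net of $A$ for each list shows that step (2) is possible.

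An alarm implies $(\yv_t,J_t)\notin A$. The children of a candidate together have at most half its weight, so each alarm multiplies the total weight by at most $1-1/(2N)$. The total starts at $1$, and a faithful candidate keeps it above $(2K)^{-K\bar m(\rho)}$.
\end{proof}

Faulty transactions are easily accommodated. Give each rejecting candidate one more child, with the same states and depth increased by one, and use weights $(2K+2)^{-\mathrm{depth}}$. With $p$ arbitrary faults in the stream, the same proof gives at most $2N(K\bar m(\rho)+p)\ln(2K+2)$ alarms.

A randomised detector needs no witness. As in \cite{lw}, draw the rule from the pool in proportion to weight, with $\rho=\lambda$, and split the rejecting candidates after every transaction. If an alarm has probability $\pi_t$, the total weight is multiplied by at most $1-\pi_t/2$. On any realisable stream fixed in advance, the expected number of alarms is therefore at most
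\begin{equation}\label{eq.random}
8(\epsilon/\mu)K\ln(2K).
\end{equation}

\subsection{Reference points}

The construction below combines a greedy choice of nearly orthogonal residuals with the energy argument behind regularity lemmas in Hilbert space \cite{ls}. Let $1/\delta\geq12$ be an integer, and put $\eta=\delta^4$ and $q=2/\delta^2$.

Let $Y$ be a finite non-empty set of transactions. If $K+1$ of them have mutual distances greater than $2$, no rule covers these at radius $1$, so they form a witness. We exclude this case from now on. Let $C_0$ be a maximal set of locations of $Y$ with mutual distances greater than $2$. Then $|C_0|\leq K$.

Given a finite set $C_i\supseteq C_0$, let $\cv_i(\yv)$ be a nearest point of $C_i$ to the location $\yv$, and put
\[
F_\yv(i)=\|\yv-\cv_i(\yv)\|^2\leq4 .
\]
For each $\cv\in C_i$ and each $J\in\J$, scan the transactions $(\yv,J)\in Y$ with $\cv_i(\yv)=\cv$ in order of non-increasing distance from $\cv$. Write $\nv_\yv=(\yv-\cv)/\|\yv-\cv\|$, with $\nv_\yv=0$ if $\yv=\cv$. {\em Select} $(\yv,J)$ if
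\begin{equation}\label{eq.test}
(\yv-\cv)^T\nv_\zv<\delta^2\quad\mbox{for every $(\zv,J)$ selected earlier in this scan.}
\end{equation}
Stop the scan once $Kq$ transactions have been selected. Let $Z_i$ be the set of transactions selected in all these scans. Form $C_{i+1}$ by adding to $C_i$
\begin{itemize}
\item the point $\cv+\delta^2\nv_\zv$, for each $(\zv,J)$ selected in a scan at $\cv$, and
\item the points $\cv\pm\delta^2(\cv'-\cv)/\|\cv'-\cv\|$, for all distinct $\cv,\cv'\in C_i$.
\end{itemize}
Each $F_\yv$ is non-increasing. Call level $i$ {\em quiet} for $\yv$ if $F_\yv(i)-F_\yv(i+1)<\eta$.

\begin{Lemma}[Quiet levels]\label{lem.quiet}
(i) For every $T\geq1$,
\[
|Z_0\cup\dots\cup Z_{T-1}|\leq(2qK^2|\J|)^{2^T}.
\]
(ii) Let $(\yv,J)\in Y$, let level $i$ be quiet for $\yv$, and write $\cv=\cv_i(\yv)$ and $\gv=\yv-\cv$. Then
\begin{equation}\label{eq.orth}
|\gv^T(\cv'-\cv)|\leq\delta^2\|\cv'-\cv\|\quad\mbox{for all }\cv'\in C_i .
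\end{equation}
(iii) If moreover a rule $(\wv_1,\dots,\wv_K)$ covers $Z_i$ at radius $1$, then some $j\in J$ satisfies
\begin{equation}\label{eq.owner}
\|\gv\|^2+\|\cv-\wv_j\|^2\leq1+12\delta .
\end{equation}
\end{Lemma}
\begin{proof}
(i) With $B=2qK|\J|$ one has $|Z_i|\leq B|C_i|/2$ and
$|C_{i+1}|\leq2|C_i|^2+|Z_i|\leq B|C_i|^2$.
Hence $B|C_i|\leq(BK)^{2^i}$. Sum over $i<T$.

(ii) If $\nv$ is a unit vector with $\cv+\delta^2\nv\in C_{i+1}$, then
\[
\delta^4>F_\yv(i)-F_\yv(i+1)\geq\|\gv\|^2-\|\gv-\delta^2\nv\|^2=2\delta^2\gv^T\nv-\delta^4 .
\]
So $\gv^T\nv<\delta^2$. Apply this to $\nv=\pm(\cv'-\cv)/\|\cv'-\cv\|$.

(iii) By the same inequality, $\gv^T\nv_\zv<\delta^2$ for every $(\zv,J)$ selected in the scan for $\cv$ and $J$. If $(\yv,J)$ itself was selected, this gives $\|\gv\|<\delta^2$. A label $j\in J$ that covers it then has $\|\cv-\wv_j\|\leq1+\delta^2$, and (\ref{eq.owner}) follows.

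Otherwise $(\yv,J)$ would have passed the test (\ref{eq.test}), so the scan stopped before reaching it. Thus $Kq$ transactions were selected, all with $\|\zv-\cv\|\geq\|\gv\|$. Some $\wv_j$ with $j\in J$ is within distance $1$ of $q$ of them, and so $\|\cv-\wv_j\|\leq3$. The $q$ residuals $\zv-\cv$ have norm at most $2$, and by (\ref{eq.test}) their mutual inner products are at most $2\delta^2$. Their mean $\bar\gv$ therefore has $\|\bar\gv\|^2\leq4/q+2\delta^2=4\delta^2$. Averaging $\|\zv-\wv_j\|^2\leq1$ gives
\[
1\geq\|\gv\|^2+\|\cv-\wv_j\|^2+2\bar\gv^T(\cv-\wv_j)\geq\|\gv\|^2+\|\cv-\wv_j\|^2-12\delta .
\]
\end{proof}

A label $j$ as in (\ref{eq.owner}) is called an {\em owner} of $(\yv,J)$ at level $i$. Since $12\delta\leq1$, an owner satisfies
\begin{equation}\label{eq.crude}
\|\cv-\wv_j\|\leq2,\qquad\|\yv-\wv_j\|\leq\sqrt{2(1+12\delta)}\leq2 .
\end{equation}
So if the centres are left in place, one obtains about $\sqrt2$, the factor familiar from the single-ball summaries of \cite{as}. To do better, the centres must move.

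\subsection{Realisable case, large margin}

\begin{Theorem}\label{thm.upper}
For every $\lambda>\sqrt5/2$ there is a constant $C=C(\lambda)$ such that, in every dimension, every finite set of transactions has a $(\lambda,0)$-witness of size at most $(K|\J|)^C$, and
\[
M\leq(K|\J|)^C .
\]
In particular, $M_0$ and $M_3$ are polynomial in $K$.
\end{Theorem}

A transaction may have different owners at different levels, and the proof depends on choosing the level well. We stop each transaction when $F_\yv$ first meets a falling line that is common to all transactions. One that stops early has a long residual, so by (\ref{eq.owner}) its owner is close to a reference point of that level. Any transaction that stops later has a residual at most about as long at that level. The two squared lengths add up to at most about $1$.

\medskip
\begin{proof}
Choose $\delta$ with $\lambda'=\sqrt{5/4+17\delta}<\lambda$. Put $T=5/\eta$ and $Z=Z_0\cup\dots\cup Z_{T-1}$. By Lemmas \ref{lem.pod}(ii) and \ref{lem.quiet}(i), it suffices to show that $Z$ is a $(\lambda',0)$-witness. Let $(\wv_1,\dots,\wv_K)$ cover $Z$ at radius $1$.

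{\em Step 1: choosing the levels.} Put $h_i=5-i\eta$. Then $F_\yv(0)<h_0$ and $F_\yv(T)\geq0=h_T$. Let $i(\yv)<T$ be the least $i\geq0$ with $F_\yv(i+1)\geq h_{i+1}$. Then
\begin{equation}\label{eq.stop}
F_\yv(i)<h_i\ \mbox{ for all }i\leq i(\yv),\qquad
F_\yv(i(\yv))\geq F_\yv(i(\yv)+1)\geq h_{i(\yv)}-\eta .
\end{equation}
In particular, level $i(\yv)$ is quiet for $\yv$. Assign each transaction to an owner at this level. Let $Y_j$ be the set of locations assigned to label $j$. It remains to enclose each non-empty $Y_j$ in a ball of radius $\lambda'$.

{\em Step 2: moving the centre.} Write $\wv=\wv_j$. Let $\yv^*$ minimise $i(\yv)$ over $Y_j$, and put $i^*=i(\yv^*)$. Let $P$ be the convex hull of $\{\cv_{i^*}(\yv):\yv\in Y_j\}$, let $\ov$ be the point of $P$ nearest to $\wv$, and put $\uv=\wv-\ov$. The new centre is
\[
\xv=\tfrac12(\wv+\ov).
\]
By (\ref{eq.owner}) and (\ref{eq.stop}), applied to $\yv^*$,
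\[
\|\uv\|^2\leq\|\wv-\cv_{i^*}(\yv^*)\|^2\leq1+12\delta-h_{i^*}+\eta .
\]
Now take any $\yv\in Y_j$ and put $\pv=\cv_{i^*}(\yv)$. Since $i^*\leq i(\yv)$, eq.~(\ref{eq.stop}) gives $\|\yv-\pv\|^2<h_{i^*}$. Hence
\begin{equation}\label{eq.key}
\|\yv-\pv\|^2+\|\uv\|^2\leq1+13\delta .
\end{equation}

{\em Step 3: the radius.} Put $\cv=\cv_{i(\yv)}(\yv)$ and $\gv=\yv-\cv$. The points spanning $P$ lie in $C_{i^*}\subseteq C_{i(\yv)}$. Each is within distance $2$ of a member of $Y_j$, so by (\ref{eq.crude}) it is within distance $6$ of $\cv$. By (\ref{eq.orth}) and convexity,
\[
|\gv^T(\cv-\ov)|\leq6\delta^2,\qquad|\gv^T(\cv-\pv)|\leq6\delta^2 .
\]
As $\ov$ is the projection of $\wv$ on $P$, one has $(\pv-\ov)^T\uv\leq0$. Thus $(\cv-\wv)^T\uv\leq(\cv-\pv)^T\uv-\|\uv\|^2$. Using $\xv=\wv-\uv/2=\ov+\uv/2$ and writing $\av=\cv-\pv-\gv$, we get
\begin{align*}
\|\yv-\xv\|^2
&=\|\gv\|^2+\|\cv-\wv\|^2+(\cv-\wv)^T\uv+\tfrac14\|\uv\|^2+2\gv^T(\cv-\ov)-\gv^T\uv\\
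&\leq1+12\delta+12\delta^2+\av^T\uv-\tfrac34\|\uv\|^2\\
&\leq1+12\delta+12\delta^2+\tfrac14\left(\|\av\|^2+\|\uv\|^2\right).
\end{align*}
The last step is $\|\av/2-\uv\|^2\geq0$. Finally,
\[
\|\av\|^2=\|\yv-\pv\|^2-4\gv^T(\cv-\pv)\leq\|\yv-\pv\|^2+24\delta^2 .
\]
With (\ref{eq.key}) this yields $\|\yv-\xv\|^2\leq\frac54+\frac{61}{4}\delta+18\delta^2\leq\frac54+17\delta$.
\end{proof}

For $K$-center clustering this has the following consequence. For fixed $\lambda>\sqrt5/2$, every finite Euclidean set has a subset of $K^{O(1)}$ points whose optimal radius is at least $1/\lambda$ times that of the whole set. Indeed, scale the set so that its optimal radius is $\lambda$. Then a $(\lambda',0)$-witness with $\lambda'<\lambda$ cannot be covered at radius $1$.

\subsection{Realisable case, spare balls}

The loss in Theorem \ref{thm.upper} arises because one label serves transactions from different levels. A separate ball for each level avoids the loss, and in a suitable range of levels only a few labels need more than one.

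\begin{Theorem}\label{thm.spare}
Let $\lambda>1$, $\beta>0$ and $s=\lfloor\beta K\rfloor$. There is a constant $C=C(\lambda,\beta)$ such that, in every dimension, every finite set of transactions has a $(\lambda,s)$-witness of size at most $(K|\J|)^C$, and $M\leq(K|\J|)^C$.
\end{Theorem}
\begin{proof}
Choose $\delta$ with $\lambda'=1+7\delta<\lambda$. Put $L=4/\eta+1$, $H=\lceil16L/(\beta\delta^2)\rceil$ and $T=HL$. As before, it suffices to show that $Z=Z_0\cup\dots\cup Z_{T-1}$ is a $(\lambda',s)$-witness. Let $(\wv_1,\dots,\wv_K)$ cover $Z$ at radius $1$.

By (\ref{eq.crude}), every owner has its centre within distance $4$ of a point of $C_0$. Labels without this property are left in place and ignored. For the other labels, let $\ov_{j,i}$ be the projection of $\wv_j$ on the convex hull of $\{\cv'\in C_i:\|\cv'-\wv_j\|\leq4\}$, and put $E_j(i)=\|\wv_j-\ov_{j,i}\|^2\leq16$. These hulls grow with $i$, so
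\begin{equation}\label{eq.drift}
\|\ov_{j,i}-\ov_{j,i'}\|^2\leq E_j(i')-E_j(i)\quad\mbox{for }i'\leq i .
\end{equation}
Suppose that $j$ owns $(\yv,J)$ at a quiet level $i$, and write $\yv=\cv+\gv$ as in Lemma \ref{lem.quiet}. Then $\cv$ lies in the hull, so $\|\cv-\ov_{j,i}\|\leq\|\cv-\wv_j\|$. Also $|\gv^T(\cv-\ov_{j,i})|\leq6\delta^2$ by (\ref{eq.orth}) and (\ref{eq.crude}). Hence
\begin{equation}\label{eq.level}
\|\yv-\ov_{j,i}\|^2\leq1+12\delta+12\delta^2\leq(1+6\delta)^2 .
\end{equation}

Divide the levels into the windows $\{aL,\dots,aL+L-1\}$, for $0\leq a<H$. Since $L\eta>4$, every transaction has a quiet level in every window. Say that $j$ {\em moves} in window $a$ if $E_j(aL)-E_j(aL+L)>\delta^2$. A label moves in at most $16/\delta^2$ windows. So in some window $a$ at most $\beta K/L$ labels move.

Give each label that moves in this window the $L$ centres $\ov_{j,i}$ of the window. This uses at most $\beta K$ spare balls. Give each remaining label the single centre $\ov_{j,aL}$, which by (\ref{eq.drift}) is within $\delta$ of every $\ov_{j,i}$ of the window. By (\ref{eq.level}), all of $Y$ is covered at radius $1+7\delta$.
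\end{proof}

\section{Worst-case streams}

Both lower bounds use the following standard adversary (see \cite{hlm}).

\begin{Lemma}\label{lem.adv}
Suppose that no rule with $s$ spare balls covers $Y$ at radius $\lambda$. Suppose also that there are $H$ rules without spare balls such that each member of $Y$ is covered at radius $1$ by all but at most one of them. Then $M\geq H-1$, and every $(\lambda,s)$-witness for $Y$ has at least $H$ members.
\end{Lemma}
\begin{proof}
Any $H-1$ members of $Y$ are covered at radius $1$ by one of the $H$ rules. This gives the claim on witnesses. Against a deterministic detector, present for $H-1$ rounds a member of $Y$ that its current rule does not cover at radius $\lambda$. Each round raises an alarm, and the stream is realisable.
\end{proof}

\subsection{Short lists: the threshold is sharp}

\begin{Theorem}\label{thm.lower}
For every $1<\lambda<\sqrt5/2$ there is a constant $c>0$ such that
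\[
2^{\lfloor cK\rfloor}-1\leq M_3\leq3^{4K\epsilon/\mu}.
\]
\end{Theorem}

The construction is a chain of balls. Each is pulled to one side by two transactions, and must then hand a transaction on its other side to the next layer. The direction of the pull turns slowly and records a binary string. The chain can only fail at its end, and each string has its own end.

\medskip
\begin{proof}
The upper bound is Lemma \ref{lem.pod}(i).

{\em Setup.} Put $b=2/\sqrt5$ and $\tau=1/\sqrt5$, so that
\[
b^2+\tau^2=b^2+(b-\tau)^2=1 .
\]
Let $Q\geq3$ be an integer depending on $\lambda$, to be fixed below. Let $S=\lfloor K/(Q^2+2Q)\rfloor$, which we may assume is positive. Let $\pv_x$, for $x\in\mathbb{Z}_Q$, be the consecutive vertices of a regular $Q$-gon with side $b$. For the binary strings $v$ of length at most $S$, take orthonormal vectors $\ev_v$ orthogonal to the plane of the polygon. Write $v|a$ for the prefix of length $a$.

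For $v\in\{0,1\}^S$ put $\uv_0(v)=\ev_\emptyset$. A layer $i=(a-1)Q+l$, with $1\leq a\leq S$ and $1\leq l\leq Q$, belongs to {\em stage} $a$, and
\[
\uv_i(v)=(-1)^i\left(\cos\frac{\pi l}{2Q}\,\ev_{v|a-1}+\sin\frac{\pi l}{2Q}\,\ev_{v|a}\right).
\]
Thus $\uv_{i-1}(v)^T\uv_i(v)=-\cos(\pi/2Q)$. The triangle with vertices
\begin{equation}\label{eq.triangle}
\pv_{x-1}+b\uv_{i-1}(v),\qquad\pv_{x+1}+b\uv_{i-1}(v),\qquad\pv_x+b\uv_i(v)
\end{equation}
has side lengths that depend only on $Q$. As $Q\to\infty$ they tend to $2b,2,2$. The limit triangle is acute, with circumradius $1/b=\sqrt5/2$. Fix $Q$ so large that no ball of radius $\lambda$ contains (\ref{eq.triangle}).

The labels are {\em relays} $R(i,x)$, for $1\leq i\leq SQ$, and {\em absorbers} $A(a,\xi,x)$, for $1\leq a\leq S$ and $\xi\in\{0,1\}$, with $x\in\mathbb{Z}_Q$ in both cases. There are $S(Q^2+2Q)\leq K$ of them, and any further labels are unused. The set $Y$ has two kinds of transactions.
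\begin{itemize}
\item {\em Links.} For each $v\in\{0,1\}^S$, each $0\leq i\leq SQ$, each $x$ and each sign, take the location $\pv_x+b\uv_i(v)$ with the list
\[
\{R(i,x),\ A(a,v_a,x),\ R(i+1,x\pm1)\},
\]
where $a$ is the stage of $i$. For $i=0$ the first two labels are omitted. For $i=SQ$ the last label is omitted, and the link is a {\em final link of $v$}.
\item {\em Switches.} Fix a point $\Omega$ at distance greater than $3$ from all links. For all $a,x,x'$, take the location $\Omega$ with the list $\{A(a,0,x),A(a,1,x')\}$.
\end{itemize}

{\em No rule covers $Y$ at radius $\lambda$.} Suppose that one does. Because of the switches, for each stage $a$ there is a bit $v_a$ such that all absorbers $A(a,v_a,x)$ are within $\lambda$ of $\Omega$. These absorbers cover no link. Let $v=(v_1,\dots,v_S)$.

We claim that every relay $R(i,x)$ is within $\lambda$ of both points $\pv_{x\pm1}+b\uv_{i-1}(v)$. For $i=1$ this is forced by the links of layer $0$. Suppose it holds in layer $i$. By the choice of $Q$, no $R(i,x)$ is within $\lambda$ of $\pv_x+b\uv_i(v)$. If $i<SQ$, the two links at this location must then be covered by $R(i+1,x-1)$ and $R(i+1,x+1)$ respectively. This is the claim for layer $i+1$. For $i=SQ$ no label is left to cover the final links of $v$, a contradiction.

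{\em Rules that cover almost all of $Y$.} Given $v\in\{0,1\}^S$, place
\[
R(i,x)\mbox{ at }\pv_x+\tau\uv_{i-1}(v),\qquad
A(a,v_a,x)\mbox{ at }\Omega,\qquad
A(a,1-v_a,x)\mbox{ at }\pv_x .
\]
All switches are covered. Consider a link of a string $v'$ in layer $i$, of stage $a$ if $i\geq1$. At least one of the following cases applies.
\begin{itemize}
\item If $i=0$ or $v'|a=v|a$, then $\uv_i(v')=\uv_i(v)$. Unless this is a final link of $v$, the relay $R(i+1,x\pm1)$ is at squared distance $b^2+(b-\tau)^2=1$.
\item If $v'_a\neq v_a$, the absorber $A(a,v'_a,x)$ is at distance $b<1$.
\item If $v'|(a-1)\neq v|(a-1)$, then $\uv_i(v')$ is orthogonal to $\uv_{i-1}(v)$. The relay $R(i,x)$ is at squared distance $b^2+\tau^2=1$.
\end{itemize}
So at radius $1$ this rule misses only final links of $v$. Different strings have different final links, and Lemma \ref{lem.adv} applies with $H=2^S$.
\end{proof}

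\subsection{No side-information: small margins}

Without lists, the geometry itself has to decide which balls may cover a transaction. This can be arranged when the margin is small. The constant below is not optimised.

\begin{Theorem}\label{thm.plain}
Let $D=\lfloor10^{-6}\epsilon/\mu\rfloor$, and let $K'$ be the largest even integer not exceeding $K/(s+1)$. If $D\geq1$ and $K'\geq2$, then with $s$ spare balls
\[
M_0\geq(K'!)^D-1 .
\]
\end{Theorem}
\begin{proof}
First let $s=0$ and $K=K'=2k$. Put $\sigma_j=1$ for $0\leq j\leq k$ and $\sigma_j=-1$ for $k<j\leq K$. The index $0$ is a dummy and has no ball.

{\em The tree.} Its nodes are the strings $v=((j_1,\xi_1),\dots,(j_i,\xi_i))$ with $0\leq i\leq KD$, $j_l\in[K]$, $\sigma_{j_l}=(-1)^l$ and $\xi_l\in\{0,1\}$. The {\em holder} of $v$ is $j(v)=j_i$, and the root has holder $0$. Write $\sigma(v)=\sigma_{j(v)}$. Take orthonormal vectors $\ev_*,\fv_*,\fv_0,\dots,\fv_K$ and $\ev_v$, one for each node. Put $\zv_v=\sigma(v)\ev_*+\ev_v$. For each inner node $v$ and each $j\in[K]$ with $\sigma_j=-\sigma(v)$, put
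\begin{equation}\label{eq.transfer}
\zv_{v,j}=-3\zv_v-\zv_{v(j,0)}-\zv_{v(j,1)}
=\sigma_j\ev_*-3\ev_v-\ev_{v(j,0)}-\ev_{v(j,1)} .
\end{equation}

{\em The points.} For $j\in[K]$ and $0\leq i\leq K$, put
\[
\cv_j=\fv_j+0.1\,\sigma_j\fv_*,\qquad\pv_i=0.02\,\fv_i-0.1\,\sigma_i\fv_* .
\]
Call $j$ {\em near} $i$ if $j=i$ or $\sigma_j\neq\sigma_i$. Then $\|\pv_i-\cv_j\|^2=1.0004$ if $j$ is near $i$, and $\|\pv_i-\cv_j\|=1.02$ otherwise. Define positive numbers by
\[
r_0^2=1.0204,\qquad h^2=\frac{1}{9600(1+40D)},
\]
\[
\kappa^2=r_0^2-8h^2,\qquad r^2=r_0^2-7h^2,\qquad R^2=r_0^2-6h^2 .
\]
Then $1.01<\kappa<r<R<r_0<1.011$. Let $\nv_{ij}$ be the unit vector from $\cv_j$ towards $\pv_i$. The set $Y$ consists of
\begin{itemize}
\item the {\em anchors} $\cv_j-\kappa\nv_{ij}$ of $j$, for $0\leq i\leq K$;
\item the {\em shared points} $\pv_{j(v)}+0.1\,\zv_v$, for inner nodes $v$;
\item the {\em private points} $\cv_j+r_0\zv/\|\zv\|$ of $j$, where $\zv$ is any $\zv_{v,j}$, or $\zv_v$ for a leaf $v$ held by $j$.
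\end{itemize}
The vector $\zv_v$ or $\zv_{v,j}$ in a shared or private point is its {\em direction}. A shared point is at distance $r_0$ from $\cv_j$ whenever $j$ is near $j(v)$.

{\em No $K$ balls of radius $R$ cover $Y$.} Suppose that they do. Each anchor of $j$ is within $0.12$ of $2\cv_j$. So anchors of different indices are at least $2\sqrt2-0.24>2R$ apart. Hence each $j$ has its own ball, with centre $\cv_j+\xv_j$ say, which contains all anchors of $j$.

A private point of $j$ is at least $\sqrt6-0.12>2R$ from the anchors of any other index, so it lies in ball $j$. If $j$ is not near $i=j(v)$, the shared point of $v$ is at least $1.02+\kappa>2R$ from the anchor $\cv_j-\kappa\nv_{ij}$, so it does not lie in ball $j$. Moreover,
\begin{equation}\label{eq.sign}
\mbox{if ball $j$ contains a point with direction $\zv$, then }\xv_j^T\zv>0 .
\end{equation}
For a private point this follows from $R<r_0$. For the shared point of $v$, let $i=j(v)$. The anchor gives $2\kappa\,\xv_j^T\nv_{ij}\leq R^2-\kappa^2=2h^2$. Since $\|\pv_i-\cv_j\|<\kappa$, the shared point gives $R^2\geq r_0^2-2h^2-0.2\,\xv_j^T\zv_v$. Thus $0.2\,\xv_j^T\zv_v\geq4h^2$.

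Suppose that the shared point of $v$ lies in a ball $j$ with $\sigma_j=-\sigma(v)$. This is true for the root, whose holder has no ball. By (\ref{eq.sign}), $\xv_j^T\zv_v$ and $\xv_j^T\zv_{v,j}$ are positive. By (\ref{eq.transfer}), some child $v'=v(j,\xi)$ has $\xv_j^T\zv_{v'}<0$, so its point is not in the ball of its holder $j$. If $v'$ is an inner node, its point lies in a ball of the opposite sign, and we repeat the argument. We eventually reach a leaf whose private point is uncovered, a contradiction.

{\em Balls of radius $r$ that cover all but one point.} Let $\omega=((j_l,\xi_l))_{l\leq KD}$ be a leaf in which each $j\in[K]$ occurs exactly $D$ times. The number of such leaves is
\[
2^{KD}\left(\frac{(kD)!}{(D!)^k}\right)^2\geq(2^kk!)^{2D}\geq(K!)^D .
\]
Put
\[
\uv_j=\sigma_j\ev_*+\sum_{l:\,j_l=j}\left(2\ev_{\omega|l-1}-6\ev_{\omega|l}\right).
\]
The indices $l$ in the sum have equal parity, so $\|\uv_j\|^2=1+40D$. Direct substitution gives $\uv_j^T\zv=1$ in each of these cases:
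\begin{itemize}
\item $\zv=\zv_{v,j}$, for any $v$;
\item $\zv=\zv_v$ and $j=j(v)$, where $v$ is not a prefix of $\omega$;
\item $\zv=\zv_{\omega|l-1}$ and $j=j_l$.
\end{itemize}
Place centre $j$ at $\cv_j+h\uv_j/\|\uv_j\|$. Its anchors are at squared distance $\kappa^2+h^2=r^2$. In each listed case, the point is at distance $r_0$ from $\cv_j$, its component along $\zv$ has length at least $\sqrt{0.02}$, and $\|\zv\|^2\leq12$. Its squared distance from centre $j$ is therefore at most
\[
r_0^2+h^2-2h\sqrt{\frac{0.02}{12(1+40D)}}=r_0^2+h^2-8h^2=r^2 .
\]
So only the private point of $\omega$ can be missed.

{\em Conclusion.} One has $1-r/R\geq h^2/(2r_0^2)\geq10^{-6}/D\geq\mu/\epsilon$, that is, $\lambda\leq R/r$. After scaling by $1/r$, Lemma \ref{lem.adv} applies with $H=(K!)^D$.

In general, take $s+1$ distant copies of the set built for $K'$, and $K-(s+1)K'$ distant isolated points. Covering their union at radius $\lambda$ takes at least $K+s+1$ balls. Using the same leaf $\omega$ in every copy gives $(K'!)^D$ rules as required by Lemma \ref{lem.adv}.
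\end{proof}

\subsection{Discussion}

\begin{itemize}
\item (Threshold) Trivially $M_3\geq K$. Theorems \ref{thm.upper} and \ref{thm.lower} thus give, for fixed $\lambda$ and $K\to\infty$,
\[
\log M_3=
\begin{cases}
\Theta(K)&\mbox{if }1<\lambda<\sqrt5/2,\\
\Theta(\log K)&\mbox{if }\lambda>\sqrt5/2 .
\end{cases}
\]
The lengths $b$ and $\tau$ of the construction are the values of $\|\av\|$ and $\|\uv\|$ that give equality in Step 3 of Theorem \ref{thm.upper} as $\delta\to0$. By (\ref{eq.random}), the jump is due to determinism alone.

\item (Small margins) For $\mu/\epsilon\leq10^{-7}$, Theorem \ref{thm.plain} and Lemma \ref{lem.pod}(i) give $\log M_0=\Theta((\epsilon/\mu)K\log K)$, uniformly in $K\geq2$. One cluster costs $O(\epsilon/\mu)$ false alarms, while two already cost $2^{\Theta(\epsilon/\mu)}$.

\item (Spare balls) At such margins, $s\leq K/\log K$ still leaves $M_0\geq K^{\Omega(\log\log K)}$. The number of spare balls in Theorem \ref{thm.spare} is therefore optimal up to a logarithmic factor.
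\end{itemize}

\section{Conclusions}

With many clusters, a positive margin is no longer enough to make deterministic detection cheap. Polynomially many false alarms can be guaranteed by a relative margin above $1-2/\sqrt5$, or by a fixed fraction of spare balls. With short lists and no spare balls, that value of the margin cannot be lowered.

Some questions remain open. Without side-information we have shown that a polynomial and an exponential regime both exist, but not that $\sqrt5/2$ separates them. The behaviour at $\lambda=\sqrt5/2$ itself is also undecided. The exponents are large: the proof of Theorem \ref{thm.upper} gives $C=2^{O(\Delta^{-4})}$ as $\Delta=\lambda-\sqrt5/2\to0$. Finally, the results count alarms and not computation. For fixed parameters the witnesses are built in polynomial time, but step (2) of POD is a covering problem for which we give no efficient method.

\end{document}
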